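# Trajectory Length Sets the Minimax Exponent for Learning Stable, High-Order, Single-Output Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how trajectory length limits the identification of a partially measured linear system driven only by noise. For a fixed system of order $n$ with zero-mean initial state, Xin, Chiu and Sundaram obtained error $O(1/\sqrt N)$ from $N$ trajectories, which can be as short as $2n+2$. We consider single-output Gaussian systems of large order with spectral radius at most $\rho<1$, bounded state moments, measurement noise of order one, and Hankel singular values bounded away from zero. The trajectories have length about $\tau n$ with $\tau\ge2$, and $N$ lies between a large polynomial and a small exponential in $n$. In this regime the minimax error of the system matrices is $N^{-\theta+o(1)}$, and we determine $\theta$ exactly in terms of a harmonic measure. The exponent is always positive, and it equals $1/2$ if and only if $\tau\ge(1+\rho)/(1-\rho)$. As $x=\tau\log(1/\rho)\to0$, it collapses like $\exp(-(\pi^2+o(1))/x)$. Below the same threshold, learning the steady state Kalman predictor to a small constant accuracy takes exponentially many trajectories in the worst case.

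## I. Introduction

Finite sample system identification asks how much data is needed to estimate a model to a given accuracy. For partially measured linear systems, guarantees are known for one long trajectory, with inputs [2] or without them [3], and for many trajectories with inputs [4]. The paper [1] treats many short trajectories without inputs. It proves the rate $O(1/\sqrt N)$ for zero-mean initial states, loses logarithmic factors for non-zero means, and asks how trajectory length affects the error of the recovered matrices.

For fully measured systems, the paper [5] gives minimax rates in both the number and the length of the trajectories. For partially measured systems, the effect of length is hidden in the smallest singular value of a finite Hankel, observability or controllability matrix [1], [2], [6], [7]. Existing hardness results concern systems that are themselves badly conditioned. The paper [8] uses weakly excited systems, and [7] uses nearly unobservable or uncontrollable ones. The paper [6] shows that real poles make the Hankel matrix of stochastic subspace identification superpolynomially ill conditioned. The paper [9] proves superpolynomial Cramér–Rao bounds for estimating real poles. A sharp threshold in the observation length is known for the related problem of super-resolution [10].

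In this paper, the system is well conditioned at infinite horizon, so that the obstacle is the shortness of the trajectories. We show that length then determines the *exponent* of $N$. A short trajectory reveals the system only at frequencies whose group delay is smaller than its length. The other frequencies must be inferred by analytic continuation.

Fractional power laws are well known in analytic continuation [11]–[13], and the exponential loss of accuracy along a strip is described in [12]. The quantity $n(1+\rho)/(1-\rho)$ is also familiar, as the asymptotic constant in Bernstein's inequality for rational functions [14]. Our contribution is to reduce identification to a continuation problem, in both directions and with no loss in the exponent.

### A. Contributions

The results concern the strictly stable, single-output systems of Assumption 1, with $n$ large and $T\approx\tau n$, $\tau\ge2$.

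- We find the exact minimax exponent $\theta(\tau,\rho)$ for $N$ between a large polynomial and a small exponential in $n$ (Theorems 1 and 2). It is below $1/2$ whenever $\tau<(1+\rho)/(1-\rho)$. For such lengths, no algorithm attains the rate of [1] with a constant and a burn-in that are both subexponential in $n$.
- We show that $\theta>0$ even for $T=2n+2$, with unknown initial mean and covariance. Hence polynomially many trajectories give any inverse-polynomial accuracy, although our estimator is not known to be computationally efficient. On the same class, the guarantee of [1] starts only at exponentially large $N$.
- For $\tau<(1+\rho)/(1-\rho)$, we show that the steady state Kalman predictor needs exponentially many trajectories in the worst case, even when $(A,C)$ is given (Theorem 3).

## II. Mathematical notation and terminology

We write $*$ for the adjoint, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_n$ for the $n$-th largest singular value, and $\rho(A)$ for the spectral radius. The unit circle is $\mathbb T$, and $\|\cdot\|_\infty$ is the maximum over $\mathbb T$. A square-summable sequence $(x_j)_{j\ge0}$ is identified with $\sum_j x_jz^j$ in the Hardy space $H^2$. The projection $P_+$ deletes negative powers of $z$. A function is called real if its Laurent coefficients are real.

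We fix $\rho\in(0,1)$, $\tau\ge2$ and $\gamma\ge10$, and set
$$\kappa=\frac{1+\rho}{1-\rho},\qquad \ell=\log\frac1\rho,\qquad \Omega=\{1<|z|<1/\rho\}.$$
A *loop* is a piecewise smooth closed curve in $\Omega$ with winding number one about the origin. For a finite union of arcs $V\subset\mathbb T$, the *harmonic measure* $\omega_V$ is the bounded harmonic function on $\Omega$ with boundary value $1$ on $V$ and $0$ elsewhere.

A sequence of triples $(n,T,N)$ is *admissible* if
$$n\to\infty,\qquad T/n\to\tau,\qquad \log N/\log n\to\infty,\qquad (\log N)/n\to0.$$
Along such a sequence, $n^{O(1)}=N^{o(1)}$, and $e^{-cn}$ is smaller than every fixed power of $1/N$. Statements about sequences are meant for large $n$. The constant $c>0$ may change between occurrences and never depends on $n$.

## III. Problem formulation

As in [1], consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_0\sim\mathcal N(\mu,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. Here $x_k\in\mathbb R^n$ and $y_k\in\mathbb R$. We observe $N$ independent copies $Y^1,\dots,Y^N$ of $Y=(y_0,\dots,y_{T-1})^*$.

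Every strictly stable observable pair has coordinates in which
$$A^*A+C^*C=I,\tag{1}$$
and these are unique up to an orthogonal transformation. We use them throughout. Define
$$\Pi=\sum_{k\ge0}A^kQA^{*k},\qquad r_k=CA^k\Pi C^*,\qquad H=(r_{i+j})_{i,j\ge0}.$$
Thus $H$ is the infinite Hankel matrix of the steady state covariances of $Cx_k$.

**Assumption 1.** The system satisfies (1) and
$$\rho(A)\le\rho,\quad \|\Pi\|\le\gamma,\quad \|\Sigma_0+\mu\mu^*\|\le\gamma,\quad \gamma^{-1}\le R\le\gamma,\quad \sigma_n(H)\ge\gamma^{-1}.$$

Let $\mathcal S_n$ be the compact set of these systems. Its definition does not involve $T$. Since $H$ has rank $n$, the pair $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable. The loss and the minimax risk are
$$\operatorname{dist}=\min_{U\text{ orthogonal}}\big(\|\hat A-U^*AU\|+\|\hat C-CU\|\big),\qquad \mathcal R(n,T,N)=\inf_{\hat A,\hat C}\ \sup_{\mathcal S_n}\ \mathbb E\operatorname{dist}.$$
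The estimator may know $n,\rho,\gamma$.

## IV. Identification technique

### A. Moment matching

Let $M(S)=\mathbb E[YY^*]$ under the system $S$. With $\Delta=\Sigma_0+\mu\mu^*-\Pi$, its entries are
$$M_{tj}=r_{|t-j|}+R\,\mathbf 1_{t=j}+CA^t\Delta A^{*j}C^*.\tag{2}$$

**Algorithm 1.**

1. Compute $\hat M=N^{-1}\sum_iY^iY^{i*}$.
2. Choose a measurable minimizer $\hat S$ of $\|M(S)-\hat M\|_F$ over $S\in\mathcal S_n$.
3. Return the matrices $(\hat A,\hat C)$ of $\hat S$.

### B. Group delay and visible frequencies

Let $\mathcal P$ be the set of conjugation-invariant probability measures on $\{|\lambda|\le\rho\}$. For $\nu\in\mathcal P$ and $\xi\in\mathbb T$, define
$$d_\nu(\xi)=\int\frac{1-|\lambda|^2}{|\xi-\lambda|^2}\,d\nu(\lambda)=1+2\operatorname{Re}\sum_{k\ge1}\xi^k\int\lambda^k\,d\nu(\lambda).\tag{3}$$
This function is real-analytic, invariant under conjugation, has mean one, and takes values in $[1/\kappa,\kappa]$. It therefore takes each value greater than one only finitely often. When $\nu$ is the empirical eigenvalue distribution of $A$, we write $d_A$.

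Call $V_\nu=\{d_\nu<\tau\}$ the set of *visible frequencies*. The exponent of this paper is
$$\boxed{\ \theta(\tau,\rho)=\frac12\inf_{\nu\in\mathcal P}\alpha(\nu),\qquad \alpha(\nu)=\sup_{\text{loops }\Gamma}\ \min_{z\in\Gamma}\ \omega_{V_\nu}(z).\ }\tag{4}$$

Put $q(z)=\det(I-zA)$ and $B(z)=z^nq(1/z)/q(z)$. Then $B$ is a finite Blaschke product, $B(z)B(1/z)=1$, and its group delay $|B'|$ on $\mathbb T$ equals $nd_A$. Taylor expansion of each factor gives
$$\log|B(e^s\xi)|=n\big(s\,d_A(\xi)+O(s^2)\big),\qquad |s|\le\ell/2,\tag{5}$$
with a constant depending only on $\rho$.

We use three standard facts about model spaces [15].

**(a)** By (1), the map $\mathcal O:x\mapsto C(I-zA)^{-1}x$ is an isometry onto
$$\mathcal X=\{p/q:\deg p<n\}=H^2\ominus BH^2.$$
It turns $A$ into the backward shift and $C$ into evaluation at zero.

**(b)** The projection of $k_\zeta(z)=1/(1-\bar\zeta z)$ onto $\mathcal X$ is $(1-\overline{B(\zeta)}B)k_\zeta$. Its squared norm tends to $|B'(\xi)|$ as $\zeta\to\xi\in\mathbb T$. Hence $\|x\|_\infty\le\sqrt{\kappa n}\,\|x\|$ for $x\in\mathcal X$.

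**(c)** The real symmetric Hankel operator $\mathsf Jx=P_+\big(z^{-1}B(z)x(1/z)\big)$ vanishes on $BH^2$. On $\mathcal X$ it is the isometric involution that reverses the numerator coefficients, and
$$x(z)=z^{-1}B(z)(\mathsf Jx)(1/z),\qquad x\in\mathcal X.\tag{6}$$

## V. Main results

We first show that two systems with close moment matrices have close dynamics. We then construct pairs for which this estimate is sharp. Until Theorem 1, we work along an admissible sequence.

Let $a=n^{3\kappa/n}$. By (5), (6), fact (b) and the maximum principle,
$$|B(1/z)|\le n^{-2}\quad\text{for }|z|\ge a,\tag{7}$$
$$|z|^T+|B(z)|+\|C(I-zA)^{-1}\|\le n^{O(1)}\quad\text{for }1\le|z|\le a^3.\tag{8}$$

Our first lemma locates the zeros of $r(z)=\sum_k r_kz^k\in\mathcal X$. Its proof is the usual kernel test from corona-type invertibility criteria [16].

**Lemma 1.** For a system in $\mathcal S_n$, let $h=\mathsf Jr$. Then
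$$\frac1{2\gamma}\le|h(1/z)|\le\gamma\sqrt{\kappa n}\qquad\text{for }|z|\ge a.$$
In particular, all zeros of the polynomial $p=rq$ lie in $|z|<a$.

*Proof.* The upper bound follows from fact (b), since $\|h\|=\|\Pi C^*\|\le\gamma$.

Let $\mathsf T_h$ be multiplication by $h$ on $H^2$. By (6), $Hx=P_+(r(z)x(1/z))=\mathsf J\mathsf T_hx$. Taking adjoints gives $H=\mathsf T_h^*\mathsf J$. Assumption 1 and fact (c) then give $\|\mathsf T_h^*x\|\ge\|x\|/\gamma$ for $x\in\mathcal X$.

Apply this to the projection $x$ of $k_\zeta$. Since $\|x-k_\zeta\|=|B(\zeta)|\|k_\zeta\|$ and $\mathsf T_h^*k_\zeta=\overline{h(\zeta)}k_\zeta$, we obtain
$$|h(\zeta)|\ge\gamma^{-1}(1-|B(\zeta)|)-\|h\|_\infty|B(\zeta)|.$$
Now use (7). The last claim follows from $p(z)=z^{n-1}q(1/z)h(1/z)$. ∎

Next we construct a window that suppresses both the initial condition and the unobserved tail at visible frequencies.

**Lemma 2.** Suppose that $d_A\to d$ uniformly, and let $V''$ be a compact subset of $\{d<\tau\}$. For every sufficiently small $\delta>0$, the polynomial
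$$g(z)=\sum_{t<T}g_tz^t=z^{T-1-L}\Big(\frac{1+z}2\Big)^L,\qquad L=\lceil\delta n\rceil,$$
satisfies $\|g(zA)\|\le e^{-cn}$ whenever $1\le|z|\le a^3$ and $z/|z|\in V''$.

*Proof.* Take $\delta\le1$ such that $d\le\tau-4\delta$ within angular distance $\delta$ of $V''$. For a fixed small $s>0$ and $\zeta=e^{-s}\xi$, we have $|z\zeta|<1$. By (5) and (8),
$$\Big|\frac{g(z\zeta)}{B(\zeta)}\Big|\le n^{O(1)}\exp\Big(n\big[s(d_A(\xi)-\tau+2\delta)+O(s^2)\big]\Big)\Big|\frac{1+z\zeta}2\Big|^L.$$
If $|\arg(z\zeta)|\le\delta$, then $d_A(\xi)=d_A(\bar\xi)\le\tau-3\delta$. Otherwise the last factor is at most $\cos(\delta/2)^L$. For $s$ small enough, the right side is at most $e^{-cn}$ in both cases.

Expand $g(z\zeta)/B(\zeta)$ in a Laurent series on $\rho<|\zeta|<1/\rho$, and let $b(\zeta)$ be its part with nonnegative powers. By Cauchy's estimates, the other coefficients have absolute sum $O(e^{-cn})$. Hence $g(z\zeta)-B(\zeta)b(\zeta)$ is $O(e^{-cn})$ on $\mathbb T$. Since $\|A\|\le1$, and $B(A)=0$ by the Cayley–Hamilton theorem, von Neumann's inequality finishes the proof. ∎

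We will rely on the two-constants theorem [17]. Suppose that $\Psi$ is analytic on a closed annulus, $|\Psi|\le K_1$ there, and $|\Psi|\le K_0$ on boundary arcs with harmonic measure $\omega$. Then $|\Psi|\le K_0^{\omega}K_1^{1-\omega}$.

**Proposition 1.** If $S_1,S_2\in\mathcal S_n$ satisfy $\|M(S_1)-M(S_2)\|_F\le N^{-1/2+o(1)}$, then
$$\operatorname{dist}\big((A_1,C_1),(A_2,C_2)\big)\le N^{-\theta+o(1)}.$$

*Proof.* Put $\eta=N^{-1/2}$. It suffices to prove the claim on a further subsequence of any given subsequence. We may thus assume that the two eigenvalue distributions converge weakly to $\nu_1,\nu_2\in\mathcal P$. Then $d_{A_i}\to d_{\nu_i}$ uniformly.

The open set $V=V_{\nu_1}\cap V_{\nu_2}$ is nonempty. Indeed, $d_{\nu_1}+d_{\nu_2}\le2$ at some point, and there both terms are at most $2-1/\kappa<\tau$. Choose finite unions of nondegenerate closed arcs $V'\subset V''\subset V$, with $V'$ in the interior of $V''$. Take one window $g$ from Lemma 2 for both systems.

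*Step 1: what the moments reveal.* For either system, define
$$\Phi(z)=r(z)+R+\sum_tg_t\sum_{k=1}^{T-1-t}r_kz^{-k}.$$
Substituting (2) and using $\sum_tg_t=1$ gives
$$\sum_{t,j<T}g_tz^{t-j}M_{tj}=\Phi(z)-C(I-zA)^{-1}zA\,g(zA)\Pi C^*+Cg(zA)\Delta\sum_{j<T}z^{-j}A^{*j}C^*.$$
By Lemma 2 and (8),
$$|\Phi_1(z)-\Phi_2(z)|\le\eta^{1-o(1)}\qquad\text{for }1\le|z|\le a^3,\ z/|z|\in V''.\tag{9}$$

*Step 2: continuation.* Since $g_t\ge0$ and $|r_k|\le\gamma$, we have $|\Phi-r|=O(n)$ for $|z|\ge1$. Lemma 1 and (6) therefore give
$$\Phi/r=1+O(n/|B|)\qquad\text{for }a\le|z|<1/\rho.\tag{10}$$
On $a\le|z|\le1/\rho-1/n$, each factor of $B$ is $O(n)$. Together with (7), this gives $0\le\log|\Phi|\le O(n\log n)$ there.

Let $\Psi=\Phi_2'/\Phi_2-\Phi_1'/\Phi_1$, and consider the annulus $a^2\le|z|\le1/\rho-2/n$. The gradient estimate for the harmonic functions $\log|\Phi_i|$, on discs of radius $1/n$, gives $|\Psi|\le n^{O(1)}$ on this annulus. On the arcs $a^2V'$, Cauchy's estimate for $\Phi_2/\Phi_1-1$ and (9) give $|\Psi|\le\eta^{1-o(1)}$.

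By the Poisson formula for a strip in the variable $\log z$, the harmonic measure of these arcs converges locally uniformly to $\omega_{V'}$. For any fixed loop $\Gamma$, the two-constants theorem yields
$$\max_\Gamma|\Psi|\le\eta^{\beta-o(1)},\qquad \beta=\min_\Gamma\omega_{V'}>0.$$

*Step 3: separating poles from zeros.* Near $\Gamma$ we have $|B_i|\ge e^{cn}$. By (10) and Cauchy's estimate, on $\Gamma$,
$$\Psi=\frac{p_2'}{p_2}-\frac{p_1'}{p_1}+\frac{q_1'}{q_1}-\frac{q_2'}{q_2}+O(e^{-cn}).$$
By Lemma 1, $\Gamma$ winds once around every zero of $p_i$. It winds around no zero of $q_i$. As in cepstral factorization, a Cauchy integral separates the two groups. For $|z|\le1$,
$$\frac{q_1'}{q_1}(z)-\frac{q_2'}{q_2}(z)=\frac1{2\pi i}\oint_\Gamma\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta+O(e^{-cn})=O(\eta^{\beta-o(1)}).\tag{11}$$

Since $-q'/q=\sum_{k\ge1}\operatorname{tr}(A^k)z^{k-1}$, equations (11) and (3) imply $d_{\nu_1}=d_{\nu_2}$. Thus $V=V_{\nu_1}$. By choosing $\Gamma$ and then enlarging $V'$, we can bring $\beta$ arbitrarily close to $\alpha(\nu_1)\ge2\theta$. Integrating (11) from zero now gives
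$$\epsilon:=\|q_1/q_2-1\|_\infty\le N^{-\theta+o(1)}.$$

*Step 4: the matrices.* Multiplication by $q_1/q_2$ maps $\mathcal X_1$ onto $\mathcal X_2$. Hence there is a real matrix $X$ with $\|\mathcal O_2X-\mathcal O_1\|\le\epsilon$. Its singular values lie in $[1-\epsilon,1+\epsilon]$, so its orthogonal polar factor $U$ satisfies $\|\mathcal O_2U-\mathcal O_1\|\le2\epsilon$. Fact (a) gives $\|U^*A_2U-A_1\|\le4\epsilon$ and $\|C_2U-C_1\|\le2\epsilon$. ∎

For the lower bound, we need a function that is very small at the visible frequencies but has a comparatively large Laurent coefficient.

**Lemma 3.** Let $\nu\in\mathcal P$ and $\beta>\alpha(\nu)$. There are $\delta,s>0$ such that, for every sufficiently small $\eta>0$, some real function $F(z)=\sum_jF_jz^j$, analytic on $e^{-2s}\le|z|\le e^{2s}/\rho$, satisfies:

1. $F_1=\eta^\beta$;
2. the maximum of $|F|$ on this annulus tends to zero as $\eta\to0$;
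3. $|F(e^{-t}\xi)|\le\eta$ whenever $0\le t\le s$ and $d_\nu(\xi)\le\tau+3\delta$.

*Proof.* If $\beta>1$, take $F=\eta^\beta z$. Otherwise write $\omega=\omega_{V_\nu}$, and choose $\alpha(\nu)<\beta_1<\beta_2<\beta$ with $\beta_1$ a regular value of $\omega$.

*Step 1: a path across the annulus.* Let $\mathcal D$ be the component of $\{\omega<\beta_1\}$ adjacent to the outer circle. Suppose that its closure misses $\mathbb T$. Its boundary then consists of the outer circle and finitely many smooth Jordan curves on which $\omega=\beta_1$. One of these curves surrounds the origin, which contradicts $\alpha(\nu)<\beta_1$. So the closure contains a point $\xi_0\in\mathbb T$.

The boundary data cannot equal one on both sides of $\xi_0$, since then $\omega\to1$ there. Hence $d_\nu>\tau$ on at least one side. Near $\xi_0$, either $\omega\to0$, or $\omega=\vartheta/\pi+o(1)$, where $\vartheta$ is the angle at $\xi_0$ measured from that side. This is the usual behavior at a jump of the boundary data.

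Travel within $\mathcal D$ from the outer circle to a point close to $\xi_0$. Then follow a small circle centered at $\xi_0$ to that side. This gives a path between the two boundary circles that avoids $\{d_\nu\le\tau\}$ and on which $\omega<\beta_2$.

*Step 2: smoothing.* Choose trigonometric polynomials $0<\phi_j\le2$ that exceed one on $\{d_\nu\le\tau\}$ and converge to $\mathbf 1_{V_\nu}$ uniformly on compact subsets of $\{d_\nu\ne\tau\}$. Solve the Dirichlet problem on $\Omega$ with data $\phi_j$ on $\mathbb T$ and $1/j$ on the outer circle. The solutions converge to $\omega$ uniformly on the path, because the path avoids the finite set $\{d_\nu=\tau\}$.

Fix a solution $u$ with $u<\beta_2$ on the path. By separation of variables, $u=b\log|z|+\operatorname{Re}P(z)$ for some $b\in\mathbb R$ and a Laurent polynomial $P$. By continuity, there are $\delta,s>0$ such that:

- $u>0$ on $e^{-3s}\le|z|\le e^{3s}/\rho$;
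- $u>1$ on the set in property 3;
- the path extends radially to a path $\Gamma_0$ from $\zeta_0$ to $\zeta_1$, with $|\zeta_0|=e^{-3s}$ and $|\zeta_1|=e^{3s}/\rho$, on which $u<\beta_2$.

*Step 3: the function.* Put
$$\Lambda=\log(1/\eta),\qquad E(z)=z^{-\lfloor b\Lambda\rfloor}e^{-\Lambda P(z)},\qquad \chi=E'/E.$$
On the larger annulus, $|E|$ is within constant factors of $\eta^u$. The function $\chi$ is a Laurent polynomial of fixed degree with coefficients $O(\Lambda)$. Define
$$\Xi(z)=E(z)\left[\frac1{E(\zeta_0)(z-\zeta_0)}-\frac1{E(\zeta_1)(z-\zeta_1)}+\int_{\Gamma_0}\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\,\frac{d\zeta}{E(\zeta)}\right].$$
This formula comes from differentiating Plemelj's solution of a constant jump problem on $\Gamma_0$. The function $\Xi$ is analytic away from $0,\zeta_0,\zeta_1$. On the annulus in the statement,
$$|\Xi(z)|\le O(\Lambda)\,\eta^{u(z)-\beta_2}.\tag{12}$$

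Let $\mathcal C$ be a circle about the origin that is small enough for $\Gamma_0$ to lie outside it, and put
$$\mathcal I(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\frac{E(z)}{\zeta-z}\,dz.$$
By integration by parts, replacing $E$ with $E'$ in this integral gives $\mathcal I'$. Therefore
$$\frac1{2\pi i}\oint_{\mathcal C}\Xi\,dz=-\frac{\mathcal I(\zeta_0)}{E(\zeta_0)}+\frac{\mathcal I(\zeta_1)}{E(\zeta_1)}+\int_{\Gamma_0}\frac{\chi\mathcal I-\mathcal I'}{E}\,d\zeta=0,$$
since the last integrand is $-(\mathcal I/E)'$.

Between $\mathcal C$ and $\mathbb T$, the only singularity of $\Xi$ is $\zeta_0$, with residue one. Thus the coefficient of $z^{-1}$ in the expansion of $\Xi$ on $\mathbb T$ is one. The function
$$F(z)=\tfrac12\eta^\beta z^2\big(\Xi(z)+\overline{\Xi(\bar z)}\big)$$
has property 1. Properties 2 and 3 follow from (12), the symmetry of $d_\nu$, and $\Lambda\eta^{\beta-\beta_2}\to0$. ∎

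We now turn $F$ into a pair of systems. Its positive powers move the eigenvalues, and a change in $Q$ supplies its other powers.

**Proposition 2.** Let $\beta>2\theta$ and $\eta=1/(T^2\sqrt N)$. There are $S_1,S_2\in\mathcal S_n$, with $\mu=0$, $\Sigma_0=\Pi$, $R=1$ and invertible state matrices, such that
$$\operatorname{tr}A_2-\operatorname{tr}A_1=\eta^\beta$$
and the total variation distance between the laws of the $N$ trajectories tends to zero.

*Proof.* Choose $\nu$ with $\alpha(\nu)<\beta$, and take $F,\delta,s$ from Lemma 3. Its conclusions persist when $\delta$ or $s$ is decreased. We take $\delta\le1$, and then $s$ small in terms of $\delta$ and $\rho$.

Let $\varphi=\sum_{j\ge1}F_jz^j$. By Cauchy's estimates, $\varphi=o(1)$ on $|z|\le e^s/\rho$, and $F-\varphi$ extends analytically to $|z|\ge e^{-s}$, where it is $o(1)$.

*Step 1: the eigenvalues.* Let $m=\lfloor\delta n/(2\kappa)\rfloor$. Choose a real polynomial $q_0=\prod_{j=1}^{n-m}(1-\lambda_jz)$ with $0<|\lambda_j|\le\rho$, such that the empirical distribution of the $\lambda_j$ tends to $\nu$. Write $[\cdot]_{<m}$ for the Taylor terms of degree less than $m$, and set
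$$q_1=q_0\cdot\big(1+(\rho e^{-s}z)^m\big),\qquad q_2=q_0\cdot\big([e^{-\varphi}]_{<m}+(\rho e^{-s}z)^m\big).$$
On $|z|\le1/\rho$, the second factors are $1+O(e^{-cn})$ and $e^{-\varphi}+O(e^{-cn})$. Hence both $q_i$ have degree $n$, satisfy $q_i(0)=1$, and have no zeros in $|z|<1/\rho$. Moreover, $q_1'(0)-q_2'(0)=F_1=\eta^\beta$, which is the required difference of traces.

*Step 2: the noise.* Put $h_1=1$ and
$$h_2(z)=\exp\big((F-\varphi)(1/z)+\varphi(z)\big).$$
Then $h_2$ is analytic and equal to $1+o(1)$ on $|z|\le e^s$. By (5), Lemma 4 in the Appendix applies to $(q_i,h_i)$. It gives stationary systems $S_i\in\mathcal S_n$ with output spectral densities $f_i$.

On $\mathbb T$ we have $B_2/B_1=e^{\varphi(z)-\varphi(1/z)}+O(e^{-cn})$. Therefore $B_2(z)h_2(1/z)=B_1e^F+O(e^{-cn})$, and
$$f_2-f_1=2\operatorname{Re}\big[z^{-1}B_1(e^F-1)\big]+O(e^{-cn}).\tag{13}$$

*Step 3: the observed covariances.* Let $J=\{d_\nu\ge\tau+3\delta\}$, a finite union of arcs and points. We have $d_{A_1}\ge(1-m/n)(d_\nu-o(1))\ge d_\nu-\delta$ and $T\le(\tau+\delta)n$. By (5),
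$$|B_1(z)|\,|z|^{-T}\le e^{-\delta tn/2}\qquad\text{for }z=e^{-t}\xi,\ \xi\in J,\ 0\le t\le s.\tag{14}$$

For an integer $j\le T$, consider $\oint_{\mathbb T}B_1(e^F-1)z^{-j-1}dz$. Push each arc of $J$ inward to radius $e^{-s}$, joining its endpoints radially. The new contour has three kinds of pieces:

- On $\mathbb T\setminus J$, the integrand is $O(\eta)$ by property 3.
- On the radial segments, it is $O(\eta)$ by property 3 and (14).
- On the inner arcs, it is $O(e^{-cn})$ by property 2 and (14).

By (13), every entry of $M_1-M_2$ is thus $O(\eta)$.

For one trajectory, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\big[M_2^{-1}(M_1-M_2)M_1^{-1}(M_1-M_2)\big]\le\tfrac12\|M_1-M_2\|_F^2,\tag{15}$$
because $M_i\succeq I$. For $N$ trajectories it is $O(NT^2\eta^2)=o(1)$. Pinsker's inequality completes the proof. ∎

We can now identify the minimax rate.

**Theorem 1 (Minimax exponent).** Fix $\rho\in(0,1)$, $\tau\ge2$, $\gamma\ge10$ and $\varepsilon>0$, and let $\theta$ be given by (4). There is $k_0$ such that, whenever
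$$n\ge k_0,\qquad |T/n-\tau|\le1/k_0,\qquad n^{k_0}\le N\le e^{n/k_0},$$
the minimax risk over the systems of Assumption 1 satisfies
$$N^{-\theta-\varepsilon}\le\mathcal R(n,T,N)\le N^{-\theta+\varepsilon}.$$
Algorithm 1 attains the upper bound. The lower bound also holds for estimating the single number $\operatorname{tr}A$.

*Proof.* If no $k_0$ worked, the counterexamples would form an admissible sequence. It therefore suffices to argue along such a sequence.

The outputs are Gaussian with second moments at most $3\gamma$, so their pairwise products are uniformly subexponential. Bernstein's inequality and a union bound give
$$\|\hat M-M(S)\|_F\le T\log N/\sqrt N$$
with probability at least $1-2T^2e^{-c\log^2N}\ge1-1/N$. On this event, $\|M(\hat S)-M(S)\|_F\le N^{-1/2+o(1)}$. Proposition 1 holds for every sequence of pairs, and hence uniformly. It gives loss at most $N^{-\theta+o(1)}$. Off the event, the loss is at most four by (1). This proves the upper bound.

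For the lower bound we use Le Cam's two-point inequality [18]. If two parameters are at distance $D$ and their data laws are at total variation distance $v$, every estimator has expected error at least $D(1-v)/2$ under one of them. Proposition 2 thus gives error at least $N^{-\beta/2-o(1)}$ for $\operatorname{tr}A$, for every $\beta>2\theta$. Finally, $\operatorname{dist}\ge|\operatorname{tr}\hat A-\operatorname{tr}A|/n$. ∎

The next result evaluates the exponent.

**Theorem 2 (Dependence on trajectory length).** Let $\tau\ge2$ and $x=\tau\ell$. Then $0<\theta\le1/2$, and $\theta=1/2$ if and only if $\tau\ge\kappa$. Moreover,
$$\frac1\pi\Big(\arctan e^{-\pi^2/x}-\arctan e^{-\pi^2/\ell}\Big)\le\theta\le\Big(1+\frac\pi x\Big)^{8\pi}e^{-\pi^2/x},\tag{16}$$
where the right inequality is asserted for $x\le2/5$. Consequently, uniformly in $\tau\ge2$,
$$\log\frac1\theta=\frac{\pi^2}{x}+O\Big(\log\frac1x\Big)\qquad\text{as }x\to0.$$

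*Proof.* Clearly $\alpha\le1$. If $\tau\ge\kappa$, every $V_\nu$ omits only finitely many points. Then $\omega_{V_\nu}=1-\log|z|/\ell$ and $\alpha(\nu)=1$.

If $\tau<\kappa$, take $\nu$ to be the point mass at $\rho$, so that $d_\nu(1)>\tau$. On the segment $[1,1/\rho]$, the function $\omega_{V_\nu}$ is continuous, vanishes at both ends, and is less than one. Every loop meets this segment, so $\alpha(\nu)<1$.

The Poisson formula for a strip reads
$$\omega_V(e^{y+it_0})=\frac1{2\ell}\int_{\mathbb R}\frac{\sin(\pi y/\ell)\,\mathbf 1_V(e^{i(t_0+t)})}{\cosh(\pi t/\ell)-\cos(\pi y/\ell)}\,dt.\tag{17}$$
Since $d_\nu$ has mean one, $\mathbb T\setminus V_\nu$ has length at most $2\pi/\tau$. On the loop $y=\ell/2$ the kernel decreases in $|t|$, so
$$\alpha(\nu)\ge\frac1\ell\int_{\pi/\tau}^{\pi}\operatorname{sech}(\pi t/\ell)\,dt.$$
This is the left inequality in (16), and it shows that $\theta>0$.

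For the right inequality, suppose that $d_\nu(e^{it})\ge\tau$ for $|t|\le b$, where $b\ge\ell$. For $t>0$, the kernel in (17) is at most $1/(2\ell\sinh(\pi t/\ell))$. Evaluating on the segment $[1,1/\rho]$ gives
$$\theta\le\frac1\pi\operatorname{artanh}\big(e^{-\pi b/\ell}\big)\le e^{-\pi b/\ell}.$$
Lemma 5 in the Appendix provides such a $\nu$ with $b\ge\pi/\tau-8\ell\log(1+\pi/x)$. ∎

**Interpretation of Theorems 1 and 2.**

*How far the rate of [1] can be improved.* Let $2\le\tau<\kappa$. Suppose that some algorithm has worst-case expected error at most $C_n/\sqrt N$ for all $N\ge N_n$. Taking $N=\lfloor e^{n/k_0}\rfloor$ shows that $\max(C_n,N_n)\ge e^{cn}$. The obstruction concerns $\operatorname{tr}A$, so no choice of coordinates avoids it. At the shortest length allowed in [1], $T=2n+2$, the exponent is $1/2$ exactly when $\rho\le1/3$.

*Length versus number.* Within the range of Theorem 1, accuracy $\epsilon$ costs about $\epsilon^{-1/\theta}$ trajectories. For small $x$, doubling the length replaces $1/\theta$ by roughly its square root.

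**Remark 1.** The systems of Proposition 2 satisfy both assumptions of [1]. Only the two rank conditions need checking. Let $p>n$ be the past horizon and $Y_-=(y_0,\dots,y_{p-1})^*$. The matrix $\mathcal K_p$ of [1] equals
$$\operatorname{Cov}(x_p,Y_-)\operatorname{Cov}(Y_-)^{-1}.$$
The first factor has columns $A^j\Pi C^*$, $1\le j\le p$. These span $\mathbb R^n$ because $A$ is invertible and $H$ has rank $n$. The same vectors are covariances of the steady state filter state with past outputs. They therefore lie in the reachable space of $(A,K)$, where $K$ is the steady state gain. So $(A-KC,K)$ is controllable, which is the second condition.

**Remark 2.** The upper bound in Theorem 1 does not follow from [1]. By (1), $A$ has $n-1$ singular values equal to one, so $\sigma_n(A)=|\det A|\le\rho^n$. Also $\mathcal K_p=A\operatorname{Cov}(x_{p-1},Y_-)\operatorname{Cov}(Y_-)^{-1}$. Hence the regression matrix $G=\mathcal O_f\mathcal K_p$ of [1] satisfies $\sigma_n(G)\le\sqrt2\gamma\rho^n$ throughout $\mathcal S_n$. The bound on $\|\hat G-G\|$ in [1, Theorem 1] is at least $N^{-1/2}$, while [1, Theorem 2] requires error at most $\sigma_n(G)/4$. Together they apply only when $N\ge8\gamma^{-2}\rho^{-2n}$.

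The method of [1] also estimates a Kalman gain. Our last result shows that the steady state filter can be much harder to learn than the dynamics. Let
$$W(z)=zC\big(I-z(A-KC)\big)^{-1}K$$
be the transfer function of the steady state one-step predictor.

**Theorem 3 (Lower bound for the Kalman predictor).** Let $2\le\tau<\kappa$ and $\gamma\ge10$. There is $c>0$ such that, for all large $n$, all $T\le\tau n$ and all $N\le e^{cn}$, every estimator satisfies
$$\sup_{\mathcal S_n}\mathbb E\|\hat W-W\|_\infty\ge1/300,$$
even if it is given $A$, $C$ and $R$.

*Proof.* Take $q=(1-\rho z)^n$, so that $d_A(1)=\kappa$. Choose $\delta\in(0,1]$ with $d_A(e^{it})\ge\tau+3\delta$ for $|t|\le\delta$. Put $L=\lceil\delta n\rceil$, $h_1=1$ and $h_2=1+\frac18((1+z)/2)^L$. For $z=e^{-s+it}$, equation (5) gives
$$\big|z^{-T}B(z)(h_2(1/z)-1)\big|\le\exp\Big(n\big[s(\tau+2\delta-d_A(e^{it}))+O(s^2)\big]\Big)\Big|\frac{1+z}2\Big|^L.$$
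As in Lemma 2, the cases $|t|\le\delta$ and $|t|>\delta$ show that this is at most $e^{-cn}$ for a small fixed $s$.

Lemma 4 therefore gives two systems with the same $A,C,R$. By Cauchy's estimates, their moment matrices differ entrywise by $O(e^{-cn})$. After decreasing $c$, inequality (15) shows that the total variation distance of the data tends to zero for $N\le e^{cn}$.

Let $\sigma_i^2\ge1$ be the innovation variances. Then $|1-W_i|^2=\sigma_i^2/f_i$ on $\mathbb T$, and $\log\sigma_i^2$ is the mean of $\log f_i$ by the Kolmogorov–Szegő formula. Since $|f_2-f_1|\le\frac14|\cos(t/2)|^L+o(1)$, we have $\sigma_2-\sigma_1\to0$. On the other hand, $f_1(1)\to6$ and $f_2(1)\to25/4$. Thus
$$\|W_1-W_2\|_\infty\ge1/\sqrt6-2/5-o(1)>0.008,$$
and the two-point inequality applies. ∎

## VI. Conclusion and future work

For well-conditioned, strictly stable, single-output systems of large order, we determined the minimax exponent for learning $(A,C)$ from trajectories of length about $\tau n$, $\tau\ge2$. The result covers sample sizes from polynomial to exponential in $n$, but the constant $k_0$ delimiting this range is not explicit and may be very large. It remains open to attain the exponent in polynomial time, and to treat several outputs or marginally stable systems.

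## Appendix

### A. Auxiliary results

**Lemma 4.** Fix $s>0$ and let $n\to\infty$. Let $q$ be a real polynomial of degree $n$ with $q(0)=1$ and no zeros in $|z|<1/\rho$. Let $h$ be real and analytic on $|z|\le e^s$, with
$$\|h-1\|_\infty\le1/8,\qquad |B(z)h(1/z)|\le e^{-cn}\quad\text{on }|z|=e^{-s}.$$
Then there is a system in $\mathcal S_n$ with $\det(I-zA)=q$, $R=1$, $\mu=0$ and $\Sigma_0=\Pi$, whose output spectral density satisfies $1\le f\le7$ and
$$f=4+2\operatorname{Re}\big[z^{-1}B(z)h(1/z)\big]+O(e^{-cn})\quad\text{on }\mathbb T.$$
The pair $(A,C)$ depends only on $q$, and $A$ is invertible.

*Proof.* Let $A$ and $C$ represent the backward shift and evaluation at zero in a real orthonormal basis of $\mathcal X$. They satisfy (1) and $\det(I-zA)=q$. Since $\deg q=n$, the matrix $A$ is invertible.

Put $\psi=z^{-1}B(z)h(1/z)$ and
$$r=\mathsf Jh+3(1-B(0)B),$$
which lies in $\mathcal X$ by facts (b) and (c). The Laurent coefficients of $\psi$ with nonpositive index have absolute sum $O(e^{-cn})$, and $|B(0)|\le\rho^n$. Hence $r=\psi+3+O(e^{-cn})$ on $\mathbb T$, and
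$$f_0:=2\operatorname{Re}r-r(0)=3+2\operatorname{Re}\psi+O(e^{-cn})\in[1/2,6].$$

Write $r=p/q$. On $\mathbb T$,
$$|q|^2f_0=p(z)q(1/z)+p(1/z)q(z)-p(0)q(z)q(1/z),$$
and the terms of degree $\pm n$ cancel. By the Fejér–Riesz theorem, $f_0=|\tilde p/q|^2$ for a real polynomial $\tilde p$ of degree less than $n$. Write $\tilde p/q=\mathcal Ob$ and take $Q=bb^*$.

The stationary process $Cx_k$ then has spectral density $f_0$. So $CA^k\Pi C^*=r_k$ and $f=1+f_0$. The sequence $(Cx_k)_{k\ge0}$ is $\mathcal Ox_0$ plus an independent term, which gives $\|\Pi\|\le\max f_0\le6$.

It remains to bound $\sigma_n(H)$. The norm of a Hankel operator is at most the supremum of its symbol. Hence $H$ is within $1/8+o(1)$ of the operator $x\mapsto\mathsf Jx+3x(0)$. For $x\in\mathcal X$, let $y=\mathsf Jx+3x(0)$. Then
$$(\mathsf Jy)(0)=x(0)\big(1+3B'(0)\big),$$
and $B'(0)=o(1)$ by (5) and Cauchy's estimate. So $|x(0)|\le(1+o(1))\|y\|$, and
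$$\|x\|=\|\mathsf Jx\|\le\|y\|+3|x(0)|\le(4+o(1))\|y\|.$$
Therefore $\sigma_n(H)\ge1/4-1/8-o(1)\ge1/10$. ∎

**Lemma 5.** If $x=\tau\ell\le2/5$, there are $\nu\in\mathcal P$ and
$$b\ge\max\{\ell,\ \pi/\tau-8\ell\log(1+\pi/x)\}$$
such that $d_\nu(e^{it})\ge\tau$ for $|t|\le b$.

*Proof.* Define $b>0$ by $b+8\ell\log(1+b/\ell)=\pi/\tau$. Since $x(1+8\log2)<\pi$, we have $\ell\le b\le\pi/\tau$, and the stated bound follows.

Let $\phi(t)=\ell/(\ell+b-|t|)$ for $|t|\le b$. Let $\nu$ be the law of $\rho e^{it}$, where $t$ has the probability density $\frac\tau{2\pi}(1+8\phi(t))$ on $[-b,b]$.

The Poisson kernel at radius $\rho$ is $2\pi$ times the wrapped density of a Cauchy variable $Z$ of scale $\ell$. Hence, for $|t|\le b$,
$$d_\nu(e^{it})/\tau\ge\mathbb P(|t+Z|\le b)+8\,\mathbb E\big[\phi(t+Z)\mathbf 1_{|t+Z|\le b}\big].$$
The first term is at least $1-\min\{1,2\ell/(\pi(b-|t|))\}\ge1-2\phi(t)$.

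With probability $1/4$, the increment $Z$ points toward the origin and has size at most $\ell$. On this event, $|t+Z|\le b$ and $\phi(t+Z)\ge\phi(t)/2$. For $|t|\le b-\ell$ and $|t|>b-\ell$ alike, the second term is therefore at least $\phi(t)$.

To close the remaining gap, we sharpen the bound on the first term. Put $v=(b-|t|)/\ell$. The far endpoint is at least as distant as the near one, so
$$\mathbb P(|t+Z|>b)\le\frac2\pi\arctan\frac1v.$$
For $v\ge1$ this is at most $1/(1+v)$. Indeed, with $u=1/v$, the function $(1+u)\arctan u$ is convex on $[0,1]$ and so lies below its chord $\pi u/2$. For $v<1$, the far endpoint is at distance at least $\ell$, so
$$\mathbb P(|t+Z|>b)\le\frac34-\frac{\arctan v}{\pi}\le\frac{3-v}4\le\frac1{1+v}.$$
Since $\phi(t)=1/(1+v)$, the first term is at least $1-\phi(t)$ in both cases. The two terms thus sum to at least one. ∎
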